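# On stable aggregation in ranking median regression: a Lipschitz approximation scheme for Kemeny medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules that predict a ranking of $n$ items are often unstable, and Clémençon and Korba proposed to stabilize them by taking a Kemeny median of resampled versions. Unlike an average, however, a Kemeny median is a discontinuous function of the votes. We show that an arbitrarily small loss of optimality removes this obstacle. For every fixed $\varepsilon>0$, we give a polynomial-time randomized $(1+\varepsilon)$-approximation of the Kemeny median that is Lipschitz in the pairwise probabilities, with a constant $\mathrm{poly}(1/\varepsilon)$ that does not depend on $n$. In particular, a tournament can be ranked near-optimally in such a way that reversing one arc causes only a constant expected number of adjacent swaps. The closest earlier result has a constant approximation ratio and a Lipschitz bound of $O(\log^* n)$. Applied to enough half-samples of $N$ observations, the new consensus makes leave-one-out instability smaller than the resampling variability of any base rule by a factor of order $\sqrt N$. Exact Kemeny aggregation can fail to give any such gain.

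## 1 Introduction

In *ranking median regression* (RMR), one observes features $X$ and predicts a permutation $\Sigma\in\mathfrak S_n$ of the items $[n]=\{1,\dots,n\}$. The risk of a rule $s$ is $\mathcal R(s)=\mathbb E[d_\tau(s(X),\Sigma)]$, where the Kendall distance $d_\tau$ counts the pairs that two permutations order differently. An optimal rule returns a *Kemeny median* of the conditional law $P_X$ of $\Sigma$, see [1]. For a law with pairwise probabilities $p_{uv}=\mathbb P\{\Sigma(u)<\Sigma(v)\}$, this is a solution of

$$L_p^*=\min_{\sigma\in\mathfrak S_n}L_p(\sigma),\qquad L_p(\sigma)=\sum_{\sigma(u)<\sigma(v)}p_{vu}.\tag{1}$$

Clémençon and Korba [2] asked how far Kemeny aggregation of randomized RMR rules can cure their instability. They proved that aggregation preserves consistency under a low-noise condition, and supported the gain in stability by experiments. For outputs that can be averaged, bagging is now known to be stable without assumptions [3, 4]. For rankings, Liang et al. [5] obtain a guarantee by returning a *set* of permutations. To carry the stability of averaged votes over to a single permutation, one needs a solution of (1) that varies slowly with $p$. This requires randomization. The appropriate notion is Lipschitz continuity under shared randomness [6], which builds on the study of sensitivity in [7].

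Problem (1) is NP-hard. It admits an approximation scheme [8], which comes with no stability guarantee. The closest result to ours is due to Janfaza and Qaempanah [9, Section 4.3]. They show that reversing one arc of a tournament changes the output of QuickSort, a constant-factor approximation [10], by $O(1+\log^* n)$ expected inversions. To our knowledge, no algorithm on tournaments was known to combine a bounded ratio with a Lipschitz constant independent of $n$.

We construct a randomized algorithm $A_\varepsilon$, polynomial-time for fixed $\varepsilon$, such that for all $n$, $p$ and $q$,

$$\mathbb E\,L_p(A_\varepsilon(p))\le(1+\varepsilon)L_p^*,\qquad \mathbb E\,d_\tau(A_\varepsilon(p),A_\varepsilon(q))\le \varepsilon^{-O(1)}\sum_{u<v}|p_{uv}-q_{uv}|.$$

It returns the exact median whenever $p$ is stochastically transitive with margin $\varepsilon$.

The overall plan comes from Kenyon-Mathieu and Schudy [8] and Karpinski and Schudy [11]: start from a rough ranking, move single items, then solve dense windows up to additive error. The difficulty here is that windows occur at $\log n$ scales, each of which could contribute to the Lipschitz constant. We control all scales together through a random partition of the ranks whose total sensitivity is bounded.

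Section 2 sets up notation and tools. Section 3 presents the algorithm and proves the main theorem. Section 4 answers the stability question of [2].

## 2 Background and Preliminaries

Throughout, $n\ge2$, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Intervals of positions are sets of consecutive integers. We write $\operatorname{clip}(a)=\min(1,\max(0,a))$. Running times count real arithmetic operations.

**Tournaments and Kemeny medians.** A (weighted) *tournament* is a matrix $p\in[0,1]^{n\times n}$ with $p_{uv}+p_{vu}=1$. Put $\|p-q\|=\sum_{u<v}|p_{uv}-q_{uv}|$. Identify a permutation $\sigma$ with the tournament whose off-diagonal entries are $\sigma_{uv}=\mathbb I\{\sigma(u)<\sigma(v)\}$. Then $d_\tau(\pi,\sigma)=\|\pi-\sigma\|$, $L_p(\sigma)=\|p-\sigma\|$, and

$$L_p(\sigma)-L_p(\pi)=\sum_{\pi(u)<\pi(v),\ \sigma(u)>\sigma(v)}(2p_{uv}-1).\tag{2}$$

Since $d_\tau$ is the number of adjacent swaps needed to pass from $\pi$ to $\sigma$, we have $\sum_v|\pi(v)-\sigma(v)|\le2d_\tau(\pi,\sigma)$. For $0<h\le1/2$, define

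$$\Delta_h(p)=\min_\sigma\sum_{\sigma(u)<\sigma(v)}(1/2+h-p_{uv})_+\ \le\ L_p^*.$$

This vanishes exactly when $p$ is strictly stochastically transitive and satisfies the low-noise condition $\mathbf{NA}(h)$ of [12], namely $\min_{u<v}|p_{uv}-1/2|\ge h$.

**Common seeds.** A randomized algorithm is a function of its input and of a seed whose law depends only on $n$ and the accuracy parameters. *Whenever two runs are compared, they use the same seed.* We use three standard facts.

- If $U$ is uniform on $[0,1)$, then $\mathbb E|\lfloor a+U\rfloor-\lfloor b+U\rfloor|=|a-b|$.
- On a set of size $k$, the laws $\nu_i\propto e^{-a_i}$ and $\nu'_i\propto e^{-a'_i}$ satisfy $\|\nu-\nu'\|_1\le2\|a-a'\|_\infty$ and $\sum_i\nu_ia_i\le\min_ia_i+\log k$.
- To sample from $\nu$, we return $\arg\min_iE_i/\nu_i$, where the $E_i$ are independent standard exponentials in the seed. The samples from $\nu$ and $\nu'$ then differ with probability at most $\|\nu-\nu'\|_1$. Indeed, both equal $i$ with probability $1/\sum_j\max(\nu_j/\nu_i,\nu'_j/\nu'_i)\ge\min(\nu_i,\nu'_i)/\sum_j\max(\nu_j,\nu'_j)$.

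One-dimensional minimizers will be stabilized by a random tilt.

**Lemma 1.** *Let $g,g'$ be real functions on finite nonempty sets $O,O'\subset\mathbb Z$, and let $\lambda$ be uniform on $[-\eta,\eta]$. Let $t_\lambda,t'_\lambda$ be the almost surely unique minimizers of $g(t)+\lambda t$ and $g'(t)+\lambda t$. Suppose that the two minimum values differ by at most $\delta$ for every $\lambda\in[-\eta,\eta]$.*

*(a) If $O=O'$ and $g'-g$ is monotone, then $\mathbb E|t_\lambda-t'_\lambda|\le\delta/\eta$.*

*(b) If the sets and the functions coincide outside an interval $I$, then $\mathbb E|t_\lambda-t'_\lambda|\le|I|+5\delta/\eta$.*

*Proof.* The minimum values are concave in $\lambda$, with derivatives $t_\lambda$ and $t'_\lambda$. Hence $\int|t_\lambda-t'_\lambda|\,d\lambda\le2\delta$ over any segment on which $t_\lambda-t'_\lambda$ does not change sign. In case (a), it never changes sign.

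In case (b), both minimizers are nonincreasing in $\lambda$. So $[-\eta,\eta]$ splits into at most five segments, on each of which each minimizer stays left of $I$, in $I$, or right of $I$. If both are outside $I$, they are equal. If both are in $I$, they differ by at most $|I|$. Otherwise their difference has constant sign. $\square$

**Additive approximation.** The next lemma combines exhaustive sampling [13], the mean-field equations (see [14]) and the exponential mechanism [15].

**Lemma 2.** *For $\gamma\in(0,1/2]$, there is a randomized algorithm $\mathrm{Dense}_\gamma(p,T)$ that ranks any set $T\subset[n]$ in time $2^{\mathrm{poly}(1/\gamma)}\mathrm{poly}(n)$. With $m=|T|$, and with costs and distances restricted to pairs in $T$:*

*(a) its expected cost exceeds the optimum by at most $\gamma m^2$;*

*(b) replacing $p$ by $q$ reverses $\lesssim\gamma^{-11}\|p-q\|$ pairs in expectation;*

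*(c) adding one item to $T$ reverses $\lesssim\gamma^{-11}m$ pairs in expectation.*

*Proof.* Let $r=\lceil4/\gamma\rceil$, $\beta=r^2$, $k=r^7$ and $\beta'=r^9$. For $u\ne v$ and labels $i,j\in[r]$, let $\psi_{uv}(i,j)$ equal $p_{vu}$, $1/2$ or $p_{uv}$ according as $i<j$, $i=j$ or $i>j$. Set $\psi_{vv}=0$, and extend $\psi_{uv}$ bilinearly to laws on $[r]$. For a family $\mu=(\mu_v)_{v\in T}$ of such laws, put

$$\Phi(\mu)=\frac1{2m^2}\sum_{u,v\in T}\psi_{uv}(\mu_u,\mu_v),\qquad\text{so that}\quad|\Phi(\mu)-\Phi(\mu')|\le\frac1m\sum_v\|\mu_v-\mu'_v\|_1.$$

The seed contains $k+1$ independent uniform orders of $[n]$. For $j\le k$, the *landmark* $s_j$ is the first element of $T$ in the $j$-th order. For $\theta\in[r]^k$, define

$$\mu_v^\theta(i)\propto\exp\Big(-\frac\beta k\sum_{j=1}^k\psi_{vs_j}(i,\theta_j)\Big).$$

Draw $\theta$ with probability proportional to $\exp(-\beta'\Phi(\mu^\theta))$. Then draw independent labels from the $\mu_v^\theta$ and sort $T$ by label, breaking ties with the last order. Given the landmarks and $\theta$, the expected cost is $m^2\Phi(\mu^\theta)$.

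(a) Cutting an optimal ranking into at most $r$ groups of size at most $\lceil m/r\rceil$ shows that $m^2\min\Phi$ exceeds the optimum by at most $m^2/r$. Let $\mu$ minimize $\Phi(\mu)-(\beta m)^{-1}\sum_v\mathrm{Ent}(\mu_v)$, where $\mathrm{Ent}$ is Shannon entropy. Then $\Phi(\mu)\le\min\Phi+(\log r)/\beta$. Since $\Phi$ is affine in each $\mu_v$,

$$\mu_v(i)\propto\exp\Big(-\frac\beta m\sum_{u\in T}\psi_{vu}(i,\mu_u)\Big).$$

For the analysis, draw independent $\theta_j\sim\mu_{s_j}$. The variables $\psi_{vs_j}(i,\theta_j)$, $j\le k$, are then i.i.d. in $[0,1]$, with mean $m^{-1}\sum_u\psi_{vu}(i,\mu_u)$. The largest error of their average over the $r$ values of $i$ has expectation at most $\sqrt{r/(4k)}$. Hence $\mathbb E\|\mu_v^\theta-\mu_v\|_1\le\beta\sqrt{r/k}=1/r$, and $\mathbb E\min_\theta\Phi(\mu^\theta)\le\Phi(\mu)+1/r$. The algorithm's own choice of $\theta$ loses at most $(k\log r)/\beta'$ more. The four errors sum to at most $4/r\le\gamma$.

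(b) Let $\delta=(mk)^{-1}\sum_{v,j}|p_{vs_j}-q_{vs_j}|$, so that $\mathbb E\delta=2\|p-q\|/m^2$. For every $\theta$, the laws $\mu_v^\theta$ change by at most $2\beta\delta$ in $\ell_1$, on average over $v$. Thus $\Phi(\mu^\theta)$ changes by at most $2\beta\delta+\|p-q\|/m^2$. The two draws of $\theta$ differ with probability at most $2\beta'$ times this, in which case at most $m^2$ pairs are reversed. If they agree, at most $2\beta\delta m$ labels change in expectation, each reversing at most $m$ pairs. The total is $\lesssim\beta\beta'\|p-q\|$.

(c) The landmarks change with probability at most $k/(m+1)$. If they do not, the old laws $\mu_v^\theta$ are unchanged and each $\Phi(\mu^\theta)$ changes by at most $1/m$. Then $\theta$ changes with probability at most $2\beta'/m$. If it does not, the order on $T$ is unchanged. The total is at most $(k+2\beta')m$. $\square$

**Profiles.** A *profile* is a finitely supported function $f:\mathbb Z\to\{0,1,2,\dots\}$ such that every $t$ lies in an interval of length at least $f(t)/4$ on which $f\ge f(t)/4$. It will measure the disorder around position $t$. The maximum of two profiles is a profile. We need two examples.

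1. Let $\pi\in\mathfrak S_n$, and let each $J_v$ be either empty or an interval containing $\pi(v)$. Then $f(t)=\#\{v:t\in J_v\}$ is a profile. Indeed, suppose by symmetry that at least half of the intervals containing $t$ have $\pi(v)\ge t$. The $\pi(v)$ are distinct, so $f(t+j)\ge f(t)/2-j$ for $j\ge0$.
2. For a vector of positions $x\in[n]^n$, put $D_x(t)=\#\{v:x_v\le t\}-\#\{i\in[n]:i\le t\}$. Since $D_x(t+1)\ge D_x(t)-1$, the function $|D_x|$ is a profile. Note that $\|D_x-D_y\|_1\le\|x-y\|_1$.

**Random blocks.** We use a randomly shifted dyadic grid, as in [16]. Fix $\alpha\in(0,1]$, let $M$ be the least power of two with $M\ge n/\alpha$, and draw $\xi$ uniformly in $[M]$. The *grid intervals* are the sets $\xi+\{jm+1,\dots,(j+1)m\}$ with $j\in\mathbb Z$ and $m\in\{1,2,4,\dots,M\}$. Two points at distance $\ell$ lie in different grid intervals of length $m$ with probability at most $\ell/m$.

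For an interval $I$, let $\bar I=I\cup\{\min I-1\}$, let $3I$ be the concentric interval of length $3|I|$, and put

$$w_f(I)=|I|^{-3}\sum_{t\in3I}\min(f(t),|I|)^2.$$

For all profiles $f,f'$, all $\kappa\in(0,1]$ and every shift,

$$\max_{\bar I}f\ge\kappa|I|\ \Longrightarrow\ w_f(I)\ge\kappa^3/64,\tag{3}$$

$$\sum_{I\text{ in the grid}}|I|^2\,|w_f(I)-w_{f'}(I)|\le12\|f-f'\|_1.\tag{4}$$

For (3), the profile property gives $\lceil\kappa|I|/4\rceil$ points of $3I$ at which $f\ge\kappa|I|/4$. For (4), each $t$ lies in $3I$ for three grid intervals of each length $m$, and the derivatives of the nondecreasing functions $a\mapsto\min(a,m)^2/m$ sum to $\sum_{m>a}2a/m\le4$.

Give each grid interval an independent uniform variable $U_I\in(0,1)$, and call it *marked* if $U_I\le64\alpha^{-3}w_f(I)$. The *blocks* are the maximal marked intervals, together with the singletons that these do not cover. They form a partition $\mathcal P_\alpha(f)$ of $\mathbb Z$.

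**Lemma 3.** *Let $f,f'$ be profiles bounded by $n$.*

*(a) If a grid interval $I$ is unmarked, then $f<\alpha|I|$ on $\bar I$. If $I$ is a block, then $f\le2|I|$ on $\bar I$.*

*(b) The marked blocks satisfy $\mathbb E\sum|I|^2\lesssim\alpha^{-3}\|f\|_1$.*

*(c) The partitions $\mathcal P_\alpha(f)$ and $\mathcal P_\alpha(f')$ agree outside a family of disjoint "discordant" intervals. Each of these is a block of one partition and a union of blocks of the other. They satisfy $\mathbb E\sum|I|^2\lesssim\alpha^{-3}\|f-f'\|_1$.*

*(d) Let $b(t)$ be the sum of the lengths of the blocks containing $t$ and $t+1$ if these blocks differ, and $0$ otherwise. Then $\mathbb E\,b(t)\le20$.*

*Proof.* (a) The first claim follows from (3). A block either has an unmarked parent or has length $M\ge n$, which gives the second.

(b) Apply (4) with $f'=0$.

(c) Consider the maximal intervals among those marked for $f$ or for $f'$. The discordant ones are those marked for only one profile. Given the shift, $I$ is marked for only one profile with probability at most $64\alpha^{-3}|w_f(I)-w_{f'}(I)|$. Apply (4).

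(d) Let $I_m=\{t-m+1,\dots,t\}$ and $Q_m=\min(1,64\alpha^{-3}w_f(I_m))$. Any interval $I$ of length $2m$ containing $t$ satisfies $3I\supset3I_m$. So if $I$ is in the grid, it is marked with probability at least $Q_m/8$. Now $I_m$ is in the grid with probability $1/m$, and it is a marked block only if it is marked and none of its ancestors is. The length of the block ending at $t$, taken to be zero if there is none, therefore has expectation at most

$$1+Q_M+\sum_{m<M}Q_m\prod_{m<m'<M}(1-Q_{m'}/8)\le10.$$

Here $m,m'$ are powers of two, the first term accounts for an unmarked singleton, and the sum telescopes to at most $8$. The block starting at $t+1$ is treated symmetrically. $\square$

**Sorting by blocks.** Call $(x,f)$ *admissible* if $x\in[n]^n$ and $f$ is a profile with $|D_x|\le f\le n$. For an interval $I$, put $T_I=\{v:x_v\in I\}$. The ranking $\mathrm{Sort}_{\alpha,\gamma}(p,x,f)$ lists the sets $T_I$, $I\in\mathcal P_\alpha(f)$, from left to right and orders each by $\mathrm{Dense}_\gamma(p,T_I)$. The seed of Dense is independent of the partition. By Lemma 3(a), every block satisfies

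$$|T_I|\le|I|+f(\max I)+f(\min I-1)\le5|I|,\tag{5}$$

and an unmarked block holds at most one item.

**Lemma 4.** *For admissible $(x,f)$ and $(y,f')$,*

$$\mathbb E\,d_\tau\big(\mathrm{Sort}_{\alpha,\gamma}(p,x,f),\mathrm{Sort}_{\alpha,\gamma}(q,y,f')\big)\lesssim(\alpha^{-3}+\gamma^{-11})\big(\|p-q\|+\|x-y\|_1+\|f-f'\|_1\big).$$

*Proof.* Let $\tilde f=\max(f,f',|D_{x\wedge y}|,|D_{x\vee y}|)$, where $\wedge$ and $\vee$ act coordinatewise. This profile is within $\|f-f'\|_1+\|x-y\|_1$ of both $f$ and $f'$. Moreover, $(z,\tilde f)$ is admissible whenever $x\wedge y\le z\le x\vee y$. We change the input in four stages.

First replace $f$ by $\tilde f$. Only pairs inside the sets $T_I$ with $I$ discordant can be reversed. By (5) and Lemma 3(c), their expected number is $\lesssim\alpha^{-3}\|\tilde f-f\|_1$.

Next replace $p$ by $q$. By Lemma 2(b), summed over the blocks, this costs $\lesssim\gamma^{-11}\|p-q\|$.

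Then move from $x$ to $y$ in $\|x-y\|_1$ unit steps. A step between $t$ and $t+1$ has no effect unless it transfers an item between two adjacent blocks. By (5) and Lemma 2(c), it costs $\lesssim\gamma^{-11}b(t)$ given the partition, including the pairs that involve the moved item. By Lemma 3(d), its expected cost is $\lesssim\gamma^{-11}$.

Finally replace $\tilde f$ by $f'$, as in the first stage. $\square$

## 3 Lipschitz Aggregation of Rankings

The algorithm starts from the Borda scores, which are known to give a constant-factor approximation [17]. It then gives each item a range of movement and counts how many ranges cover each position. Similar ranges and counts appear in the exact algorithm of [18].

> **LIPSCHITZ KEMENY CONSENSUS $A_\varepsilon$**
>
> **Inputs.** A tournament $p$ and $\varepsilon\in(0,1/2]$. Set $\eta=c_0\varepsilon^3$, $\alpha=\eta^4$ and $\gamma=\eta^{13}$, where $c_0\in(0,1]$ is a small absolute constant. The four steps use independent seeds.
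>
> 1. (REFERENCE RANKING.) Let $\bar p_{uv}=\operatorname{clip}\big(\frac12+\frac{p_{uv}-1/2}{2\varepsilon}\big)$ and $y_v=\lfloor1+\sum_{u\ne v}\bar p_{uv}+U\rfloor$, with $U$ uniform on $[0,1)$. Compute $\pi=\mathrm{Sort}_{1,1/2}(\bar p,y,|D_y|)$.
>
> 2. (RANGES.) Let $c_v=\sum_{u\ne v}|\bar p_{uv}-\pi_{uv}|$ and $\rho_v=\lfloor2c_v/\varepsilon+U'\rfloor$, with $U'$ uniform on $[0,1)$. Let $J_v=\{t\in\mathbb Z:|t-\pi(v)|\le\rho_v\}$ if $\rho_v\ge1$, and $J_v=\emptyset$ otherwise. Put $f(t)=\#\{v:t\in J_v\}$.
>
> 3. (RELOCATION.) For $t\in[n]$, let $g_v(t)$ be the change in $L_p(\pi)$ when $v$ alone is reinserted at rank $t$. Let $G$ be the set of right endpoints of the blocks of $\mathcal P_1(f)$. Draw $\lambda$ uniformly on $[-\eta,\eta]$, independently of $G$. For each $v$, let $x_v$ minimize $g_v(t)+\lambda t$ over the *options* $t\in(G\cap[n])\cup\{\pi(v)\}$.
>
> 4. (LOCAL CONSENSUS.) Output $\mathrm{Sort}_{\alpha,\gamma}(p,x,f)$.

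**Theorem 1.** *Let $\varepsilon\in(0,1/2]$. The algorithm $A_\varepsilon$ runs in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$. There is $K_\varepsilon=\varepsilon^{-O(1)}$ such that, for all $n$ and all tournaments $p,q$,*

$$\mathbb E\,d_\tau(A_\varepsilon(p),A_\varepsilon(q))\le K_\varepsilon\|p-q\|,\tag{6}$$

$$\mathbb E\,L_p(A_\varepsilon(p))\le L_p^*+\varepsilon\Delta_\varepsilon(p)\le(1+\varepsilon)L_p^*.\tag{7}$$

*Conversely, every algorithm with expected ratio $1+\varepsilon$ has Lipschitz constant at least $1/(4\varepsilon)$.*

Thus, along any fixed sequence of arc reversals, one can maintain a feedback arc set of a tournament with expected ratio $1+\varepsilon$, using at most $K_\varepsilon$ expected adjacent swaps per update. Likewise, when one of $B$ voters changes her ranking from $\sigma$ to $\sigma'$, the consensus moves by at most $K_\varepsilon d_\tau(\sigma,\sigma')/B$ in expectation.

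*Proof.* Only $\mathrm{poly}(n/\varepsilon)$ grid intervals meet $[n]$, so the running time follows from Lemma 2. We prove the remaining claims in six parts.

**(I) Items stay within their ranges.** The definition of $\bar p$ gives

$$2p_{uv}-1\ge2\varepsilon-2(1-\bar p_{uv}).\tag{8}$$

By (2), the function $g_v$ is $1$-Lipschitz, vanishes at $\pi(v)$, and satisfies $g_v(t)\ge2\varepsilon|t-\pi(v)|-2c_v$. Since $\eta\le\varepsilon$ and $\rho_v+1>2c_v/\varepsilon$,

$$g_v(t)+\lambda t>\lambda\pi(v)\qquad\text{for all }t\notin J_v\cup\{\pi(v)\}.\tag{9}$$

Hence $|x_v-\pi(v)|\le\rho_v$, whatever the set $G$. Now $D_x(t)=\#\{v:x_v\le t\}-\#\{v:\pi(v)\le t\}$, and only items with $t\in J_v$ contribute to this difference. So $(x,f)$ is admissible.

**(II) The reference ranking.** Changing $\bar p$ to $\bar q$ changes $y$, and hence $|D_y|$, by at most $2\|\bar p-\bar q\|$ in expected $\ell_1$ norm. By Lemma 4, the map $\bar p\mapsto\pi$ is Lipschitz with an absolute constant.

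If $\bar p$ is a permutation $\sigma$, then $y_v=\sigma(v)$, no interval is marked, and $\pi=\sigma$. Comparing a general $\bar p$ with this case shows that $W=\|\bar p-\pi\|$ satisfies

$$\mathbb EW\lesssim\min_\sigma\|\bar p-\sigma\|\le\Delta_\varepsilon(p)/(2\varepsilon).\tag{10}$$

**(III) Proof of (6).** Regard Steps 2 and 3 as a randomized function of $(p,\pi)$, and use primes for the run on $(q,\pi')$. We claim that

$$\mathbb E\|f-f'\|_1+\mathbb E\|x-x'\|_1\lesssim\eta^{-1}\varepsilon^{-2}\big(\|p-q\|+d_\tau(\pi,\pi')\big).\tag{11}$$

By the triangle inequality, it suffices to treat two cases: either $\pi'=\pi$, or $q=p$ and $\pi'$ differs from $\pi$ by an adjacent swap.

We have $\|f-f'\|_1\le3\|\rho-\rho'\|_1+2\sum_v|\pi(v)-\pi'(v)|$ and $\|c-c'\|_1\le2\|\bar p-\bar q\|+2d_\tau(\pi,\pi')$. Therefore

$$\mathbb E\|f-f'\|_1\lesssim\varepsilon^{-2}\big(\|p-q\|+d_\tau(\pi,\pi')\big).\tag{12}$$

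Condition on $U'$. Let $\tilde G$ be the set of right endpoints for the profile $\tilde f=\max(f,f')$. We first replace $G$ by $\tilde G$, then $(p,\pi)$ by $(q,\pi')$, and finally $\tilde G$ by $G'$.

*Changing the options.* Pass from $G$ to $\tilde G$ one discordant interval $I$ at a time. The points $\min I-1$ and $\max I$ belong to every intermediate set. Since $I$ is a block for $f$ or for $\tilde f$, we have $f\le2|I|$ on $I$. By (9), only items whose range $J_v$ meets $I$ can be affected. There are at most $|I|+f(\min I)+f(\max I)\le5|I|$ of them.

For such an item, every option in $I$ is within distance $|I|$ of an option available both before and after the change. This is $\pi(v)$ if $\pi(v)\in I$, it is $\min I-1$ if $\pi(v)$ is left of $I$, and it is $\max I$ otherwise. The tilted cost is $2$-Lipschitz, so Lemma 1(b) applies with $\delta=2|I|$. Thus $I$ contributes $\lesssim|I|^2/\eta$ to the expected change in $x$.

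By Lemma 3(c), the total is $\lesssim\|f-f'\|_1/\eta$. The passage from $\tilde G$ to $G'$ is symmetric.

*Changing the tournament.* Keep $\pi$ and $\tilde G$ fixed, and pass from $p$ to $q$ one pair at a time. Changing $p_{uv}$ by $\delta$ alters only $g_u$ and $g_v$, each by a monotone step function of height $2|\delta|$. By Lemma 1(a), the total expected change in $x$ is at most $4\|p-q\|/\eta$.

*Swapping the items at ranks $t$ and $t+1$.* Keep $p$ and $\tilde G$ fixed. If $v$ is one of the two swapped items, then $g'_v-g_v$ is constant and may be subtracted. The two option sets agree outside $\{t,t+1\}$, and both meet this set. By Lemma 1(b) with $\delta=2$, the position $x_v$ changes by $\lesssim1/\eta$ in expectation.

For any other $v$, the functions $g_v$ and $g'_v$ differ by at most $2$, and only at one point $s$. Here $s=t$ if $\pi(v)<t$, and $s=t+1$ otherwise. By (9), $x_v$ is unchanged unless $s\in\tilde G$ and $s\in J_v\cup J'_v$. In that case Lemma 1(b) again gives $\lesssim1/\eta$. For $s\in\tilde G$, the number of such items is at most $2\tilde f(s)\le4b(s)$ by Lemma 3(a), where $b$ refers to $\mathcal P_1(\tilde f)$. By Lemma 3(d), the expected number of affected items is bounded. So the swap costs $\lesssim1/\eta$.

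Together with (12), these bounds prove (11). Now (II), (11) and Lemma 4 give (6), with $K_\varepsilon\lesssim\gamma^{-11}\eta^{-1}\varepsilon^{-3}$.

**(IV) The cost of moving one item away from an optimum.** Let $\sigma$ be a Kemeny median of $p$. By (2) and (8), $0\ge L_p(\sigma)-L_p(\pi)\ge2\varepsilon d_\tau(\pi,\sigma)-2W$. Hence $d_\tau(\pi,\sigma)\le W/\varepsilon$. Define two further profiles:

- $f_2(t)$ is the number of $u$ with $\sigma(u)\ne\pi(u)$ such that $t$ lies between $\pi(u)$ and $\sigma(u)$, endpoints included;
- $f_3(t)$ is the length of the Step 3 block containing $t$ if that block is marked, and $0$ otherwise.

Let $e=\max(f,f_2,f_3)$, a profile bounded by $2n$. Given $\pi$, we have $\mathbb E\|f\|_1\le3\sum_v\mathbb E\rho_v=12W/\varepsilon$ and $\|f_2\|_1\le4W/\varepsilon$. Lemma 3(b) gives $\mathbb E\|f_3\|_1\lesssim\mathbb E\|f\|_1$. By (10),

$$\mathbb E\|e\|_1\lesssim\varepsilon^{-2}\Delta_\varepsilon(p).\tag{13}$$

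From now on, condition on Steps 1 to 3. Put $\ell_v=|x_v-\sigma(v)|$ and $e_v=\max(e(x_v),e(\sigma(v)))$. Then $\sum_v\ell_v\le\|f\|_1+\|f_2\|_1\le2\|e\|_1$, and $e_v\ge1$ whenever $\ell_v>0$.

View any $z\in[n]^n$ as a ranking by sorting in increasing order of $z_v$ and breaking ties in *decreasing* order of $\pi(v)$. With this convention, replacing coordinate $v$ of the vector $\pi$ by $t$ is the same as reinserting $v$ at rank $t$. Call $z$ a *hybrid* if $z_u\in\{x_u,\sigma(u)\}$ for all $u$. To *switch* $v$ is to change $z_v$ from $\sigma(v)$ to $x_v$. We claim that, in any hybrid,

$$\text{switching }v\text{ increases }L_p\text{ by at most }\eta\ell_v+6e_v.\tag{14}$$

Place $v$ at position $t$, once in $z$ and once in $\pi$. Its order relative to $u$ is the same in both, unless $z_u\ne\pi(u)$ and $t$ lies between $z_u$ and $\pi(u)$, endpoints included. There are at most $f(t)+f_2(t)\le2e(t)$ such items $u$. The switch therefore costs at most $g_v(x_v)-g_v(\sigma(v))+4e_v$.

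Moving from $\sigma(v)$ towards $\pi(v)$, one meets an option of Step 3 within distance $f_3(\sigma(v))\le e_v$. The minimality of $x_v$ then gives $g_v(x_v)-g_v(\sigma(v))\le\eta\ell_v+2e_v$. This proves (14).

**(V) Proof of (7).** Grid intervals and blocks now refer to Step 4. Starting from $z=\sigma$, we build a hybrid in which every $z_v$ lies in the same block as $x_v$.

*First phase.* For each $v$ with $\ell_v>0$, let $m_v$ be the least power of two with $m_v\ge e_v/\eta$. Then $m_v\le4n/\eta\le M$. Switch $v$ if $x_v$ and $\sigma(v)$ lie in different grid intervals of length $m_v$. By (14), the expected cost of all these switches is at most

$$\sum_{v:\,\ell_v>0}\big(\eta\ell_v+6e_v\ell_v/m_v\big)\le14\eta\|e\|_1.\tag{15}$$

Call a grid interval $H$ *heavy* if $\max_He\ge\eta|H|/2$. By (3) and (4),

$$\sum_{H\text{ heavy}}|H|^2\lesssim\eta^{-3}\|e\|_1.\tag{16}$$

After the first phase, whenever $z_v\ne x_v$, both points lie in a common heavy interval. The maximal heavy intervals are disjoint. So for each of them, the set $T_H=\{v:x_v\in H\}$ also equals $\{v:z_v\in H\}$.

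*Second phase.* For each maximal heavy $H$ that is not contained in a block, set $z_v=x_v$ for all $v\in T_H$. This reverses only pairs inside $T_H$. Write $m=|H|$. The interval $H$ is unmarked, so $f<\alpha m$ on $H$. We show that the cost increases by at most $11\alpha m^2$.

If $v\in T_H$ and $\pi(v)\notin H$, then $J_v$ contains an endpoint of $H$. There are at most $2\alpha m$ such items. Hence $|T_H|\le3m$, and the pairs involving these items contribute at most $6\alpha m^2$.

The remaining items form a set $T'$, and satisfy $\pi(v)\in H$. Thus

$$\sum_{v\in T'}\min(\rho_v,m)\le\sum_v|J_v\cap H|=\sum_{t\in H}f(t)\le\alpha m^2.\tag{17}$$

On the pairs of $T'$, compare the new order and the old order with $\pi$.

- If $x$ and $\pi$ order $\{u,v\}$ differently, then $|\pi(u)-\pi(v)|\le2\max(\rho_u,\rho_v)$. Charge the pair to an item with the larger radius. Item $v$ is charged at most $\min(4\rho_v,m)$ times. By (17), the new order costs at most $4\alpha m^2$ more than $\pi$.
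- By (2), the old order costs less than $\pi$ by at most the number of pairs with $\pi(u)<\pi(v)$ and $p_{uv}<1/2$. Each such pair contributes more than $1/2$ to both $c_u$ and $c_v$. So $v$ belongs to at most $\lfloor2c_v\rfloor\le\rho_v$ of them. By (17), there are at most $\alpha m^2$ such pairs in $T'$.

This gives the bound $11\alpha m^2$. By (16), the second phase costs $\lesssim\alpha\eta^{-3}\|e\|_1$ in total.

*Conclusion.* The final hybrid has $z_v$ in the same block as $x_v$ for every $v$. It therefore agrees with the algorithm's output on all pairs from different blocks. Inside the blocks, Lemma 2(a), (5) and Lemma 3(b) show that the algorithm loses $\lesssim\gamma\alpha^{-3}\|f\|_1$ in expectation. Adding the costs of the two phases and using (13),

$$\mathbb E\,L_p(A_\varepsilon(p))-L_p^*\lesssim(\eta+\alpha\eta^{-3}+\gamma\alpha^{-3})\,\mathbb E\|e\|_1\lesssim\eta\,\varepsilon^{-2}\Delta_\varepsilon(p)=c_0\,\varepsilon\Delta_\varepsilon(p).$$

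The implied constant does not depend on $c_0$, so (7) holds for $c_0$ small enough.

**(VI) Lower bound.** Take $n=2$, $p_{12}=1/2+\varepsilon$ and $q_{12}=1/2-\varepsilon$. On each input, the wrong order costs $2\varepsilon$ more than the optimum, while the permitted expected excess is at most $\varepsilon/2$. So each output is wrong with probability at most $1/4$. The two outputs thus differ with probability at least $1/2$, although $\|p-q\|=2\varepsilon$. $\square$

The proof gives $K_\varepsilon\lesssim\varepsilon^{-435}$. We have not optimized this exponent and make no claim that the algorithm is practical. We do not know whether $O(1/\varepsilon)$ is attainable.

## 4 Stability of Aggregated Ranking Median Regression Rules

Fix a query point and a dataset $\mathcal D$ of even size $N$. Let $S$ be any RMR algorithm, randomized by training it on a uniformly drawn *bag* of $N/2$ distinct observations. Its variability is

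$$V=\mathbb E\,d_\tau(Y,Y'),$$

where $Y,Y'$ are two independent predictions of $S$ at the query point. On the dataset $\mathcal D^{\setminus i}$, from which observation $i$ is removed, bags still have size $N/2$. The leave-one-out instability of an aggregated prediction $s$ is

$$\mathrm{Inst}(s)=\frac1N\sum_{i=1}^N\mathbb E\,d_\tau\big(s(\mathcal D),s(\mathcal D^{\setminus i})\big).$$

Let $\hat p$ be the tournament obtained by averaging $B$ independent predictions. The rule $\bar s_B$ analyzed in [2] returns a Kemeny median of $\hat p$. Its instability can remain of order $V$, however large $N$ and $B$ are.

**Proposition 1.** *For every even $N$ and odd $B$, there are $n$, $\mathcal D$ and $S$ such that $\mathrm{Inst}(\bar s_B)\ge V/2>0$, under every coupling of the bags used on $\mathcal D$ and $\mathcal D^{\setminus i}$.*

*Proof.* Take $N$ distinct observations. Create one couple of items for each function $g$ from the set of bags to $\{-1,1\}$. Every prediction lists the $n/2$ couples in the same fixed order, and orders the two items of couple $g$ according to the value of $g$ on the bag. Then $0<V\le n/4$. The unique Kemeny median orders each couple by majority.

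Fix $i$, and draw $g$ uniformly, independently of all bags. In the run on $\mathcal D$, let $Z_1$ be the sum of the values of $g$ on the drawn bags that contain $i$, and $Z_0$ the sum on the other drawn bags. Complementing bags shows that $(Z_0,Z_1)$ is exchangeable. Since $Z_0+Z_1$ is odd, $\mathbb P\{|Z_1|>|Z_0|\}=1/2$.

Negating $g$ on all bags that contain $i$ preserves the law of $g$, this event, and the majority on $\mathcal D^{\setminus i}$. On this event, it reverses the majority on $\mathcal D$. The two majorities therefore differ with probability at least $1/4$, so the expected distance is at least $n/8$. $\square$

We now replace the exact median by the Lipschitz consensus. For $\varepsilon\in(0,1/4]$, let $\varphi(a)=\operatorname{clip}\big((a-\varepsilon)/(1-2\varepsilon)\big)$, applied entrywise, and define

$$\tilde s_B=A_\varepsilon(\varphi(\hat p)).$$

The seed of $A_\varepsilon$ is independent of the bags and common to all runs. The bags of different runs may be drawn independently.

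**Theorem 2.** *For every $n$, $B$, algorithm $S$, dataset and query point,*

$$\mathrm{Inst}(\tilde s_B)\lesssim\frac{K_\varepsilon}{\varepsilon}\Big(\frac1{\sqrt N}+\frac1{\sqrt B}\Big)V,\qquad\mathbb E\big[L_{\hat p}(\tilde s_B)\mid\hat p\big]\le(1+10\varepsilon)L^*_{\hat p}.$$

*Suppose in addition that $P_X$ is almost surely strictly stochastically transitive and satisfies $\mathbf{NA}(h)$. Let $\mathcal R^*$ be the minimum risk, and average all risks over bags and seeds. Then*

$$\mathcal R(\tilde s_B)-\mathcal R^*\le\frac{1+5\varepsilon}{h}\big(\mathcal R(S)-\mathcal R^*\big).$$

*In particular, consistency and learning rates are preserved.*

*Proof.* Let $p=\mathbb EY$ and $p^i=\mathbb E[Y\mid i\notin\text{bag}]$, so that $V=2\sum_{u<v}p_{uv}(1-p_{uv})$. We start with the variance form of the bagging inequality of [3, 4]. Let $\chi_i$ equal $-1$ if $i$ is in the bag and $1$ otherwise. Then $p^i_{uv}-p_{uv}=\mathbb E[(Y_{uv}-p_{uv})\chi_i]$. The Gram matrix of the $\chi_i$ has diagonal entries $1$ and off-diagonal entries $-1/(N-1)$, so its norm is $N/(N-1)$. Hence

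$$\frac1N\sum_i(p^i_{uv}-p_{uv})^2\le\frac{p_{uv}(1-p_{uv})}{N-1}.$$

Also, the $p^i$ average to $p$, since $\sum_i\chi_i=0$.

Let $\hat p^{\,i}$ be the empirical tournament on $\mathcal D^{\setminus i}$, with $i$ uniform in $[N]$. Put $\delta^2=1/(N-1)+1/B\le2$ and $b=p_{uv}$. By the last display and concavity of $b\mapsto b(1-b)$, both $a=\hat p_{uv}$ and $a=\hat p^{\,i}_{uv}$ satisfy $\mathbb E(a-b)^2\le\delta^2b(1-b)$. This implies

$$\mathbb E|\varphi(a)-\varphi(b)|\lesssim\delta\,b(1-b)/\varepsilon.$$

Indeed, if $\min(b,1-b)\ge\varepsilon/2$, use that $\varphi$ is $2$-Lipschitz and $b(1-b)\ge\varepsilon/4$. Otherwise $\varphi(a)=\varphi(b)$ unless $|a-b|\ge\varepsilon/2$, so $|\varphi(a)-\varphi(b)|\le4(a-b)^2/\varepsilon$. Summing over pairs gives $\mathbb E\|\varphi(\hat p)-\varphi(\hat p^{\,i})\|\lesssim\delta V/\varepsilon$. The stability bound follows from (6).

Next fix $\hat p$ and one of its medians $\sigma$. The entries of $\varepsilon+(1-2\varepsilon)\varphi(\hat p)$ are within $\varepsilon$ of those of $\hat p$. By (2),

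$$L_{\hat p}(\tilde s_B)-L^*_{\hat p}\le(1-2\varepsilon)\big(L_{\varphi(\hat p)}(\tilde s_B)-L_{\varphi(\hat p)}(\sigma)\big)+2\varepsilon d_\tau(\tilde s_B,\sigma).$$

By (7) and the inequality $(1-2\varepsilon)\varphi(a)\le a$, the first term has expectation at most $\varepsilon L^*_{\hat p}$. The second is at most $2\varepsilon(L_{\hat p}(\tilde s_B)+L^*_{\hat p})$. Rearranging gives the ratio $(1+3\varepsilon)/(1-2\varepsilon)\le1+10\varepsilon$.

The last claim follows the argument of [2]. Let $\sigma^*_X$ be the median of $P_X$. By (2), every rule $s$ satisfies

$$2h\,\mathbb E\,d_\tau(s(X),\sigma_X^*)\le\mathcal R(s)-\mathcal R^*\le\mathbb E\,d_\tau(s(X),\sigma^*_X).$$

The triangle inequality and the ratio just proved give

$$\mathbb E\,d_\tau(\tilde s_B(X),\sigma^*_X)\le(2+10\varepsilon)\,\mathbb E\,L_{\hat p}(\sigma^*_X)=(2+10\varepsilon)\,\mathbb E\,d_\tau(S(X),\sigma^*_X).$$

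Combining the two displays completes the proof. $\square$

The rate $N^{-1/2}$ cannot be improved by any aggregator of the votes with bounded approximation ratio. Take $n=2$, let $S$ return the majority order of its bag, and let $\mathcal D_k$ contain $k$ observations of one order and $N-k$ of the other. By Chebyshev's inequality, the probability that the aggregate returns the first order changes by at least $1/2$ as $k$ crosses a window of width $O(\sqrt N)$ around $N/2$. For large $N$, both $\mathcal D_k$ and $\mathcal D_{k+1}$ reduce to the same dataset under at least a third of their possible deletions. Hence some $\mathcal D_k$ has instability $\gtrsim N^{-1/2}$, while $V\le1/2$.
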